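# The trade-off between bandwidth and unconditional anonymity without an honest majority

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ users wants to publish an $\ell$-bit message anonymously, where $\ell\ge 6\log n$. The users have private channels, a public board and independent shared keys, but no dealer of other correlations. A fixed set of $t$ users, with $n/2\le t\le n-2$, follows the protocol but pools its information and has unlimited computing power. We measure the loss of anonymity by conditional capacity, and we determine its least value when users send on average $\beta\ell$ bits, for $2\le\beta\le n$. Up to an additive constant, it is

$$\frac tn\,\log\min\Big\{n-t,\ \frac n\beta\Big\}\quad\text{bits per honest user.}$$

The lower bound holds for every protocol in this model, with any coding and any number of rounds. The upper bound is attained in two rounds, by blocks of dining cryptographers that report to one random proxy. The threshold $n/2$ is essential: if the corrupted fraction is a constant below one half and the messages have sufficiently large polynomial length, constant $\beta$ suffices for zero loss.

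## 1 Introduction

In this paper we ask how much anonymity can be obtained from a given amount of communication. Chatzikokolakis, Palamidessi and Panangaden [4] model an anonymity protocol as a channel from a secret $A$ to an observation $O$, and they measure its loss of anonymity by the capacity of that channel. When some information $R$ is disclosed on purpose, they use the conditional capacity $\max_{p(a)}I(A;O|R)$. Their motivating example is an election, which must publish the ballots and hide who cast them.

They apply this measure to two very different protocols. To see the contrast, suppose that all $n$ users have a message to publish and that $t$ of them collude. The dining cryptographers [5] lose no anonymity, but each user transmits as much as all the messages together. Crowds [21] is cheap, but with probability $t/n$ a user hands its message directly to an attacker. The analysis in [4] ends by weighing the capacity of Crowds against its cost.

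That analysis describes one family of protocols. A designer would like to know the best trade-off over all protocols, just as Shannon's theorems describe the best of all codes. There are many candidates to consider. Messages can be secret-shared among relays, passed through layers of small anonymous groups, or shuffled by committees. Keys can be distributed anonymously and then used for further anonymous transmissions.

We show that, against a computationally unbounded coalition of at least half of the users, all these possibilities gain at most a constant number of bits per user over one simple protocol. The reason is as follows. Fix a user $i$ and divide the others into two halves. Each half can reveal only a few of the other half's messages, and their number is limited by the bandwidth of $i$ alone. Yet the message of $i$ has to be revealed somehow. A corrupted half that helps to reveal it can therefore place it on a short list.

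Consequently, in one execution, $i$ is rarely well hidden among each of two disjoint sets of honest companions. By the Erdős–Ko–Rado theorem, it is then well hidden for at most about a fraction $1-t/n$ of these sets. This is exactly the probability that one random proxy is honest.

### 1.1 Contribution

Our results concern a fixed, passive and computationally unbounded coalition, independent shared keys, and messages of at least $6\log n$ bits. The *overhead* $\beta$ is the average amount sent by a user, divided by the length of a message.

- For $n/2\le t\le n-2$ and $2\le\beta\le n$, we determine the least conditional capacity per honest user up to an additive constant (Theorem 5). This is the main result. For $t$ proportional to $n$, it says that each doubling of the bandwidth buys $t/n$ bits of anonymity.
- The lower bound allows delivery errors, and it holds even if the attacker sees no traffic between honest users. Adding a few users with unlimited bandwidth barely affects it (Theorem 11).
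- For $n/4\le t\le n-2$ and messages of sufficiently large polynomial length, the overhead needed for zero loss is $\Theta(n/\max\{1,n-2t\})$ (Corollary 14).
- For $n/2\le t\le n-2$, no error-free protocol of constant overhead improves on synchronous Crowds by more than a constant number of bits per user (Section 7.2).

### 1.2 Related work

The best-known limits on anonymous communication are the trilemmas of Das, Meiser, Mohammadi and Kate [12,13], which relate bandwidth, latency and the attacker's advantage. Ando, Lysyanskaya and Upfal [1] bound the cost of onion routing under active attacks, and [17] surveys results of this kind. These bounds cover cryptographic protocols, which ours do not, but they restrict how packets may be formed or combined. Danezis, Diaz, Käsper and Troncoso [11] prove that Crowds is optimal for its mean latency within a class of forwarding protocols. The difference in our setting is that users may send arbitrary functions of what they know.

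Sun [22] allows arbitrary coding, for one active sender and one simultaneous transmission, and shows that perfect anonymity requires each user to transmit one message length. Christandl and Wehner [7] bound the number of pairwise key bits. Here all users have messages, keys are free, interaction is unlimited, and the loss may take any value.

In secure computation, Damgård, Larsen and Nielsen [9] prove communication bounds for specially constructed functions, counting the bits that a party sends and receives. In our problem everybody receives the whole output anyway, so we must bound the bits sent. We know of no earlier matching bounds on the loss of anonymity as a function of bandwidth for general interactive protocols with shared keys.

Several ingredients come from earlier work. Dividing the users into two halves goes back to Chor and Kushilevitz [6]. The potential in Lemma 6 is a variant of a monotone of Wolf and Wullschleger [24]. Charging each speaker for its contribution to revealing a message is an idea of Jakobsen [16] and of Quach, Tyner and Wichs [20], who study anonymous leaking without shared keys. The optimality of a single proxy parallels a fact about quorum systems: one server is best when failures are more likely than not [19]. Running the dining cryptographers in small groups is standard [23], and so are the tools of Section 6.2 [2,10,15].

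### 1.3 Plan of the paper

Section 2 collects the facts that we use. Section 3 defines the model and states the main theorem. In Section 4 we construct the attacker's test, and in Section 5 we derive the lower bound. Section 6 treats strong anonymity and honest majorities. Section 7 analyses two concrete protocols, the first of which gives the upper bound.

## 2 Preliminaries

Logarithms are to base 2, and $\log^+x=\max\{0,\log x\}$. Random variables take finitely many values. We write $H$, $I$ and $D$ for entropy, mutual information and relative entropy; see [8]. The chain rule gives

$$I(X;Y|Z,M)-I(X;Y|Z)=I(M;X|Y,Z)-I(M;X|Z).\tag{1}$$

For distributions $\mu,\mu'$ and a real function $\varphi$, the Donsker–Varadhan inequality states that

$$E_\mu\varphi\le D(\mu\|\mu')+\log E_{\mu'}2^{\varphi}.\tag{2}$$

Let $\mathcal L$ be a set determined by $Y$. Summing the conditional probabilities of its elements gives

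$$\Pr\big[X\in\mathcal L,\ p(X|Y)<2^{-s}\big]\le 2^{-s}E|\mathcal L|.\tag{3}$$

To obtain a *random prefix* of a finite set $\mathcal X$, add one marker to $\mathcal X$, order the result uniformly at random, and take the elements that precede the marker. The size of the prefix is uniform on $\{0,\dots,|\mathcal X|\}$. Its intersection with a fixed subset of $\mathcal X$ is a random prefix of that subset.

We also need the spectral form of the Erdős–Ko–Rado theorem [14], which follows from the work of Lovász [18].

**Lemma 1** *Let $1\le k\le\nu/2$, and let $F$ map the $k$-subsets of a $\nu$-set to $[0,1]$. If $(S,T)$ is a uniformly random pair of disjoint $k$-subsets, then*

$$EF(S)\le \frac k\nu+\sqrt{E[F(S)F(T)]}.$$

**PROOF.** The operator that averages a function over the $k$-sets disjoint from a given one is symmetric, and its least eigenvalue is $-k/(\nu-k)$ [18]. Put $f=EF(S)$. The variance of $F(S)$ is at most $f(1-f)$, so

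$$E[F(S)F(T)]\ge f^2-\frac{k}{\nu-k}f(1-f)=\frac{\nu}{\nu-k}\,f\Big(f-\frac k\nu\Big).$$

When $f\ge k/\nu$, the right side is at least $(f-k/\nu)^2$. Otherwise there is nothing to prove. □

## 3 Loss of anonymity as a function of bandwidth

The users are $[n]=\{1,\dots,n\}$, with $n\ge3$. User $k$ holds a message $A_k\in\{0,1\}^\ell$. We write $A$ for the vector of messages, and $A_X$ for its restriction to a set $X$. Except in the definition of capacity and in the proofs that use it, $A$ is uniformly distributed.

**Definition 2** *A protocol has a key $K_B$ for every $B\subseteq[n]$. The keys are independent of each other and of $A$. The key $K_\emptyset$ is public, and any other $K_B$ is given to the members of $B$.*

*The protocol runs for a finite number $N$ of rounds. In round $r$, user $k$ sends a batch $W_{k,r}$, which consists of a public post and a private message for each other user. Any of these may be empty. The public history $\Pi_r$ consists of $K_\emptyset$ and the posts of the first $r$ rounds, with their authors. The batch $W_{k,r}$ is a function of $A_k$, the keys of $k$, the history $\Pi_{r-1}$, and the private messages that $k$ received in earlier rounds.*

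*The output is a list of at most $n$ strings, computed from $\Pi_N$. A message is delivered if it appears in this list. The protocol has error $\varepsilon$ if each $A_k$ is delivered with probability at least $1-\varepsilon$.*

Keys may have any length and any distribution. They include private coins, public coins and Chaum's pairwise keys.

**Definition 3** *The overhead of user $k$ and the overhead of the protocol are*

$$\beta_k=\frac1\ell\sum_{r=1}^N H(W_{k,r}\,|\,W_{k,1},\dots,W_{k,r-1},\Pi_{r-1}),\qquad \beta=\frac1n\sum_k\beta_k.$$

If the public history determines the schedule and the length of all transmissions, then $\beta_k\ell$ is at most the expected number of bits that $k$ sends. In general, it is at most the expected length of any self-delimiting encoding of the traffic of $k$, including addresses and round numbers. So lower bounds on $\beta_k$ apply to ordinary bit counts.

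Let $G$ be the set of honest users, and put $h=|G|$, $t=n-h$ and $\eta=h/n$. The other users form the *coalition*. Its observation $O_G$ consists of $\Pi_N$, its members' messages and keys, and the private messages that they send or receive. The information $R_G$ revealed by design consists of $A_{[n]\setminus G}$ and the multiset of the honest messages.

**Definition 4** *The conditional capacity for $G$, and the loss of anonymity per honest user, are*

$$C_G=\max_{p(a)}I(A;O_G|R_G),\qquad \lambda=\frac1h\max_{|G|=h}C_G.$$

The quantity $C_G$ is the relative loss of anonymity of [4]. We always have $0\le\lambda\le\log h$. We can now state the main result.

**Theorem 5** *Let $2\le h\le n/2$, $\ell\ge6\log n$ and $2\le\beta\le n$. Let $\lambda^*(\beta)$ be the infimum of $\lambda$ over all error-free protocols with overhead at most $\beta$. Then*

$$\frac tn\log\min\Big\{h,\frac n\beta\Big\}-12\ \le\ \lambda^*(\beta)\ \le\ \frac tn\log\min\Big\{h,\frac n\beta\Big\}+2.$$

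The lower bound is proved in Theorem 11, and the upper bound in Proposition 15. The constants are not optimized, so the theorem is informative for large systems.

For example, let $t=\tau n$ with fixed $1/2\le\tau<1$, and let $\beta=n^b$ with $0<b<1$. Then the least loss is $\tau(1-b)\log n+O(1)$.

## 4 Tracing a message across a cut

In this section $\ell\ge6\log n$. A *cut* is a partition of the users into three nonempty sets: two *sides* $U$ and $V$, and a *middle* $J$. We fix a cut, a user $i\in J$, and a set $Z\subseteq U\cup V$ of users whose messages are disclosed. We put $\beta_J=\sum_{k\in J}\beta_k$.

### 4.1 The common record

Let $Q_0$ consist of $K_\emptyset$, the keys $K_B$ for which $B$ meets both sides, and $A_Z$. We divide each round into three steps, in this order:

- a *$U$-step*, containing the posts of $U$ and the private messages from $U$ to $V$;
- a *$V$-step*, containing the posts of $V$ and the private messages from $V$ to $U$;
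- a *$J$-step*, containing the posts of $J$.

Let $M_j$ be the content of step $j$, and put $Q_j=(Q_0,M_1,\dots,M_j)$. We call $Q=Q_{3N}$ the *common record*. It determines the output. A coalition that contains either side, and knows $A_Z$, knows $Q$.

Let $\mathcal T_U$ be the set of $V$-steps and $J$-steps, and let $\mathcal T_V$ be the set of $U$-steps. These two sets partition the steps. Nobody in $U$ speaks during $\mathcal T_U$, and nobody in $V$ speaks during $\mathcal T_V$. The next lemma limits what can be revealed about a side while it is silent.

**Lemma 6** *For every cut and every $Z$,*

$$\sum_{j\in\mathcal T_U}I(M_j;A_U|Q_{j-1})+\sum_{j\in\mathcal T_V}I(M_j;A_V|Q_{j-1})\le2\beta_J\ell.$$

**PROOF.** Let $\Omega_U$ consist of $A_U$ and the keys $K_B$ for which $B$ meets $U$ but not $V$. Define $\Omega_V$ symmetrically. These two variables are independent given $Q_0$. Let $W^j$ consist of the complete batches of the users in $J$, for all rounds whose $J$-step is at most $j$. Define

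$$\Psi_j=I(\Omega_U;\Omega_V|Q_j,W^j)+H(W^j|Q_j).$$

Then $\Psi_0=0$ and $\Psi_{3N}\ge0$. We bound the change at step $j$, writing $M=M_j$, $Q'=Q_{j-1}$ and $W=W^{j-1}$.

Suppose that $j$ is a $V$-step. By induction on the rounds, the behaviour of $V$ is determined by $\Omega_V$, the common record and the batches of $J$. So $M$ is a function of $(\Omega_V,Q',W)$. By (1), the first term of $\Psi$ decreases by $I(M;\Omega_U|Q',W)$. The second decreases by $I(M;W|Q')$. Hence

$$\Psi_j-\Psi_{j-1}=-I(M;\Omega_U,W|Q')\le-I(M;A_U|Q').$$

Symmetrically, at a $U$-step we have $\Psi_j-\Psi_{j-1}\le-I(M;A_V|Q')$.

Now suppose that $j$ is a $J$-step. Let $W'$ be the new batches of $J$, and put $\kappa_j=H(W'|Q',W)$. Since $M$ is a function of $W'$, identity (1) shows that the first term increases by at most $\kappa_j$. The second term becomes

$$H(W,W'|Q',M)=H(W|Q')+\kappa_j-H(M|Q').$$

Therefore $\Psi_j-\Psi_{j-1}\le2\kappa_j-I(M;A_U|Q')$.

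At the $J$-step of round $r$, the variable $Q'$ contains $\Pi_{r-1}$. Subadditivity of entropy and Definition 3 thus give $\sum_j\kappa_j\le\beta_J\ell$. Summing the changes of $\Psi$ proves the lemma. □

The bound depends only on what the middle sends. The two sides may communicate as much as they like.

### 4.2 Flagging messages

The attacker tests a candidate value for $A_i$ by measuring the evidence for it that appears while one side is silent.

**Definition 7** *For a side $X\in\{U,V\}$ and a string $y\in\{0,1\}^\ell$, let*

$$\Lambda_X(y)=\prod_{j\in\mathcal T_X}\frac{p(M_j\,|\,Q_{j-1},A_i=y)}{p(M_j\,|\,Q_{j-1})},$$

*where a factor is 1 if the conditioning event in its numerator has probability zero. We say that $y$ is flagged for $X$ if $\Lambda_X(y)\ge2^{\ell/3}$.*

The set of flagged strings is a function of $Q$. We first show that the true message of $i$ is usually flagged.

**Lemma 8** *The probability that $A_i$ is delivered, but is flagged for neither side, is at most $1/n$.*

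**PROOF.** The message $A_i$ is uniform and independent of $Q_0$. So Bayes' rule gives

$$\Lambda_U(A_i)\Lambda_V(A_i)=2^\ell\,p(A_i|Q).$$

If $A_i$ is flagged for neither side, then $p(A_i|Q)<2^{-\ell/3}\le n^{-2}$. Apply (3) to the output list, which is determined by $Q$ and has at most $n$ entries. □

Next we show that few of a side's own messages are flagged for it. We disclose these messages one at a time, which allows us to use the chain rule.

**Lemma 9** *Fix $Z_V\subseteq V$ and an ordering $u_1,\dots,u_m$ of $U$. For $0\le a<m$, let $f_a$ be the probability that $A_{u_{a+1}}$ is flagged for $U$ when $Z=Z_V\cup\{u_1,\dots,u_a\}$. Then*

$$\sum_{a=0}^{m-1}f_a\le12\beta_J+\frac mn.$$

*The same holds with $U$ and $V$ exchanged.*

**PROOF.** Write $Q^a_j$ for the record with the $a$-th choice of $Z$, and put

$$I_a=\sum_{j\in\mathcal T_U}I(M_j;A_{u_{a+1}}|Q^a_{j-1}).$$

By the chain rule and Lemma 6,

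$$\sum_aI_a=\sum_{j\in\mathcal T_U}I(M_j;A_U|Q^0_{j-1})\le2\beta_J\ell.\tag{4}$$

Fix $a$, omit it from the notation for the record, and put $Y=A_{u_{a+1}}$. Let $\mu$ be the distribution of $(Y,Q)$. We define a second distribution $\mu'$. First draw $(Y,Q_0)$ as under $\mu$. Then draw each $M_j$ in turn:

- from $p(\cdot|Q_{j-1})$, if $j\in\mathcal T_U$;
- from $p(\cdot|Q_{j-1},Y)$, if $j\notin\mathcal T_U$, using $p(\cdot|Q_{j-1})$ instead when this conditioning event has probability zero.

The chain rule for relative entropy gives $D(\mu\|\mu')=I_a$.

Multiplying $\mu'$ by $\Lambda_U(Y)$ replaces the transition probabilities at the steps in $\mathcal T_U$ by other transition probabilities. The result is again a probability distribution, so $E_{\mu'}\Lambda_U(Y)=1$. By Markov's inequality, $Y$ is flagged for $U$ with $\mu'$-probability at most $2^{-\ell/3}$.

Apply (2), with $\varphi$ equal to $\ell/6$ times the indicator of this event. We obtain

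$$\frac\ell6f_a\le I_a+\log(1+2^{-\ell/6})\le I_a+\frac{\log e}{n}.$$

Since $\ell\ge6\log3>6\log e$, this gives $f_a\le6I_a/\ell+1/n$. Summing and using (4) proves the claim. The proof for $V$ is identical, using the other sum in Lemma 6. □

## 5 Bounds on the loss of anonymity

In this section $2\le h\le n/2$ and $\ell\ge6\log n$. Fix a user $i$. For an $(h-1)$-set $S\subseteq[n]\setminus\{i\}$ and a subset $P\subseteq S$, put $G=S\cup\{i\}$ and define

$$\sigma(S,P)=-\log p(A_i\,|\,O_G,R_G,A_P).$$

This is the coalition's surprise at the message of $i$, when it is also told the messages of $P$. All these variables are defined on the same *execution*, that is, on the same choice of messages and keys. We can therefore compare different coalitions within one execution.

### 5.1 Two disjoint sets of honest users

Fix $s$ with $0\le s\le\log n$. For each execution, define a function $F$ on the $(h-1)$-subsets of $[n]\setminus\{i\}$. If $A_i$ is not delivered, let $F=0$. Otherwise, let $F(S)$ be the probability that $\sigma(S,P)>s$, where only the random prefix $P$ of $S$ is varied.

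**Lemma 10** *Let $(S,T)$ be a uniformly random pair of disjoint $(h-1)$-subsets of $[n]\setminus\{i\}$, independent of the execution. Then*

$$E[F(S)F(T)]\le(5+48\eta\beta_i)\,2^{-s}.$$

**PROOF.** Take $J=\{i\}$. Divide the other users uniformly at random into sides $U$ and $V$, of sizes $\lfloor(n-1)/2\rfloor$ and $\lceil(n-1)/2\rceil$. Both sizes are at least $(n-2)/2\ge h-1$. Given the sides, make four independent choices: uniform $(h-1)$-sets $S\subseteq U$ and $T\subseteq V$, and random prefixes $Z_U$ of $U$ and $Z_V$ of $V$. Put

$$Z=Z_U\cup Z_V,\qquad P=S\cap Z_U,\qquad P'=T\cap Z_V.$$

The pair $(S,T)$ has the required distribution. Given this pair, $P$ and $P'$ are independent random prefixes of $S$ and $T$. So $E[F(S)F(T)]$ is the probability that $A_i$ is delivered and that both $\sigma(S,P)$ and $\sigma(T,P')$ exceed $s$. By Lemma 8, it is at most

$$\frac1n+\Pr[A_i\text{ flagged for }U,\ \sigma(S,P)>s]+\Pr[A_i\text{ flagged for }V,\ \sigma(T,P')>s].\tag{5}$$

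We bound the middle term. Fix all the choices of sets, and let $G=S\cup\{i\}$. The coalition contains $V$, and $Z\cap G=P$. Hence $(O_G,R_G,A_P)$ determines $Q$. It also determines the multiset of the messages of $G\setminus P$. So it determines the set $\mathcal L$ of those strings in this multiset that are flagged for $U$.

If $A_i$ is flagged for $U$, then it belongs to $\mathcal L$. By (3), the middle term of (5) is at most $2^{-s}E|\mathcal L|$.

We now average over the choices of sets. Let $m=|U|$. The flags do not depend on $S$, and each user in $U$ belongs to $S$ with probability $(h-1)/m$. Counting at most one element of $\mathcal L$ for user $i$, we get

$$E|\mathcal L|\le1+\frac{h-1}{m}\,E\,\big|\{u\in U\setminus Z_U: A_u\text{ is flagged for }U\}\big|.$$

The prefix $Z_U$ consists of the first $a$ elements of a random ordering of $U$, with $a$ uniform on $\{0,\dots,m\}$. Given $Z_U$, the next element of the ordering is uniform among the remaining $m-a$. By Lemma 9, the last expectation is therefore

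$$\frac1{m+1}\sum_{a=0}^{m-1}(m-a)\,Ef_a\le12\beta_i+1.$$

Since $h\le n/2$, we have $(h-1)/m\le2(h-1)/(n-2)\le2\eta\le1$. Thus $E|\mathcal L|\le2+24\eta\beta_i$.

The last term of (5) satisfies the same bound, and $1/n\le2^{-s}$. Adding the three terms proves the lemma. □

### 5.2 The lower bound

**Theorem 11** *Let $2\le h\le n/2$ and $\ell\ge6\log n$, and consider any protocol with error $\varepsilon\le1/2$. If $G$ is a uniformly random $h$-set, then*

$$\frac{E\,C_G}{h}\ \ge\ \Big(\frac tn-\varepsilon\Big)\,\frac1n\sum_{i=1}^n\log^+\frac{h}{5+48\eta\beta_i}\ -\ 6.\tag{6}$$

*In particular,*

$$\lambda\ge\Big(\frac tn-\varepsilon\Big)\log\min\Big\{h,\frac n\beta\Big\}-12.$$

**PROOF.** Fix $i$, and let $\sigma_i=\sigma(S,P)$, where $S$ is uniform and $P$ is a random prefix of $S$. Put $s_i=\log(5+48\eta\beta_i)$.

Apply Lemma 1 separately in each execution, with $\nu=n-1$ and $k=h-1$. Note that $k/\nu\le\eta$. Averaging over executions, and using Jensen's inequality and Lemma 10, we obtain

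$$\Pr[\sigma_i>s]\le\varepsilon+\eta+2^{-(s-s_i)/2}\qquad(0\le s\le\log n).\tag{7}$$

Given $R_G$, the message $A_i$ has at most $h$ possible values. Hence $E\sigma_i\le\log h$, and (3) gives

$$\Pr[\sigma_i>s]\le h2^{-s}.\tag{8}$$

Suppose that $s_i\le\log h$. We integrate the tail of $\sigma_i$, using the bound 1 below $s_i$, then (7) up to $\log h$, and then (8). This gives

$$E\sigma_i\le s_i+(\varepsilon+\eta)(\log h-s_i)+2\log e+\log e.$$

If $s_i>\log h$, we use $E\sigma_i\le\log h$ instead. In both cases,

$$\log h-E\sigma_i\ge\Big(\frac tn-\varepsilon\Big)\log^+\frac{h}{5+48\eta\beta_i}-3\log e.\tag{9}$$

For fixed $G$, expand $H(A_G|O_G,R_G)$ by the chain rule, along a uniformly random ordering of $G$. The predecessors of $i\in G$ form a random prefix of $G\setminus\{i\}$. Averaging also over $G$, we find

$$E_G\,H(A_G|O_G,R_G)=\frac hn\sum_{i=1}^nE\sigma_i.\tag{10}$$

There are at most $(2^\ell+h)^h/h!$ multisets of $h$ messages. Since $h!\ge(h/e)^h$ and $h2^{-\ell}\le n^{-5}/2$, with $n\ge4$, we have

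$$H(A_G|R_G)\ge\log h!-h\log(1+h2^{-\ell})\ge h(\log h-1.45).\tag{11}$$

The uniform distribution is one of those allowed in Definition 4. Therefore $C_G\ge H(A_G|R_G)-H(A_G|O_G,R_G)$. Combining (9), (10) and (11) proves (6), because $3\log e+1.45<6$.

Finally, by concavity of the logarithm, the average in (6) is at least

$$\log\frac{h}{5+48\eta\beta}=\log\frac1{5/h+48\beta/n}\ge\log\min\Big\{h,\frac n\beta\Big\}-\log53.$$

Since $\log53<6$, the second claim follows. □

Each term of (6) depends on the bandwidth of one user only. Giving unlimited bandwidth to a fraction $\rho$ of the users, so that they can act as servers, removes only that fraction of the terms.

## 6 Relation with strong anonymity

Conditional capacity 0 is the strong anonymity within a group discussed in [4]. Theorem 11 says little when $h$ is small, and it does not cover honest majorities. In this section we determine the cost of strong anonymity in these cases too.

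### 6.1 Conditional capacity close to 0

**Theorem 12** *Let $1\le t\le n-2$ and $\ell\ge6\log n$. Put $d=\max\{1,n-2t\}$ and $m=\min\{t,\lfloor(n-1)/2\rfloor\}$. Suppose that a protocol has error $\varepsilon$, and that $C_G\le\delta$ for every $h$-set $G$. Then every set $J$ of $d$ users satisfies*

$$\beta_J\ge\frac m{24}\Big(1-\varepsilon-\frac3n-2\sqrt{2\delta\ln2}\Big).$$

**PROOF.** Put $\gamma=\sqrt{2\delta\ln2}$. Consider two message vectors that differ by exchanging the messages of two users in $G$. They give the same value of $R_G$. Under the uniform distribution on these two vectors, $I(A;O_G)\le\delta$. By Pinsker's inequality, the two distributions of $O_G$ are within total variation distance $\gamma$.

Divide the users outside $J$ as evenly as possible into sides $U$ and $V$. Both sizes lie between $m$ and $t$. Fix $i\in J$ and an ordering of each side. Let $Z$ consist of the first $a$ users of $U$ and the first $a'$ users of $V$, where $a$ and $a'$ are independent and uniform on $\{0,\dots,|U|-1\}$ and $\{0,\dots,|V|-1\}$.

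Fix $a$ and $a'$, and let $u$ be the next user of $U$. Since $2\le h\le n-|V|$, there is an $h$-set $G$ that contains $i$ and $u$ and is disjoint from $V$. The record $Q$ is a function of $O_G$ and $A_Z$. Exchanging $A_i$ and $A_u$ preserves both $A_Z$ and the uniform distribution. Hence the distributions of $(Q,A_i)$ and $(Q,A_u)$ are within distance $\gamma$.

Averaging over $a$ and $a'$, and applying Lemma 9, gives

$$\Pr[A_i\text{ is flagged for }U]\le\frac{12\beta_J}{m}+\frac1n+\gamma.$$

The same bound holds for $V$. By Lemma 8, these two probabilities sum to at least $1-\varepsilon-1/n$. Rearranging proves the theorem. □

### 6.2 An honest majority

The matching construction combines packed secret sharing [15] with the method of [10] for producing random masks. It also uses the following theorem [2]. If $t<n/2$, any arithmetic circuit over a field with more than $n$ elements, with private inputs and outputs, can be evaluated over private channels at polynomial cost. The view of any $t$ passive users can be simulated exactly from their own inputs and outputs.

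**Proposition 13** *For $1\le t<n/2$, there is an error-free protocol with $\lambda=0$ and overhead at most $8n/(n-2t)+\mathrm{poly}(n)/\ell$.*

**PROOF.** Put $w=\lfloor(n-1)/2\rfloor$ and $k=w-t+1$, so that $k\ge(n-2t)/2$. Work in the smallest binary field with at least $2n$ elements. Choose distinct points $\alpha_1,\dots,\alpha_n,\xi_1,\dots,\xi_k$. To *deal* a polynomial means to send its value at $\alpha_v$ to user $v$, for every $v$.

Using [2], the users first generate a uniformly random $n\times n$ permutation matrix $X$, as the product of one random permutation matrix from each user. For each entry, the circuit deals a random polynomial $\pi_{au}$ of degree at most $w$ that equals $X_{au}$ at all the points $\xi_j$. Its free coefficients are sums of random contributions from all users. Any $t$ shares of such a polynomial are uniform, so the coalition's view is independent of $X$. This stage costs $\mathrm{poly}(n)$ bits.

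The messages are then processed in pieces of $k$ field elements, using the same $X$ throughout. Let $\mathcal N$ be the space of polynomials of degree at most $2w$ that vanish at all the $\xi_j$. For each piece, the users proceed as follows.

1. User $u$ deals a random polynomial $g_u$ of degree at most $w$ whose values at the $\xi_j$ form its piece.
2. Each user $u$ deals a uniform $r_u\in\mathcal N$, and the users compute shares of the $h$ polynomials $\sum_u\alpha_u^cr_u$, for $0\le c<h$. Doing this twice gives at least $n$ *masks* $\rho_1,\dots,\rho_n$.
3. For each $a\in[n]$, user $v$ posts the value at $\alpha_v$ of $\rho_a+\sum_u\pi_{au}g_u$.

The polynomials in step 3 have degree at most $2w<n$, so the posts determine them. Their values at the $\xi_j$ are the pieces, permuted by $X$. Each user sends at most $4n$ field elements per piece, which gives the stated overhead.

In step 1, the coalition's shares of the honest polynomials are uniform, whatever the messages. In step 2, any $h$ columns of the Vandermonde matrix are independent. So, given the coalition's view, the masks are independent and uniform in $\mathcal N$, subject to their values at the coalition's points.

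Each polynomial in step 3 is therefore uniform, subject to its values at the $\xi_j$ and at the coalition's points. The coalition already knows the latter values. Its view can thus be simulated from its own messages and a uniformly random ordering of all the messages. Both can be generated from $R_G$, so $C_G=0$. □

**Corollary 14** *Let $n\ge4$ and $n/4\le t\le n-2$, and let $\ell$ be at least a sufficiently large fixed polynomial in $n$. The least overhead of an error-free protocol with $\lambda=0$ is*

$$\Theta\Big(\frac{n}{\max\{1,n-2t\}}\Big).$$

*For $t\ge n/2$, it suffices that $\ell\ge6\log n$.*

**PROOF.** For the lower bound, average Theorem 12 over $J$, noting that $m\ge n/4$. For $t<n/2$, the upper bound is Proposition 13. For $t\ge n/2$, use the dining cryptographers with one block and no proxy, as described in Section 7.1. □

## 7 The degree of anonymity of two protocols

We return to the two examples of [4], in versions where every user has a message.

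### 7.1 Dining cryptographers with a proxy

#### Description of the protocol

Fix a block size $g\le n$. We need an abelian group $\Gamma$ of order at most $2^{g\ell}$, and an encoding $\phi:\{0,1\}^\ell\to\Gamma$, such that the sum of a known number $g'\le g$ of encodings determines the multiset of messages. For $g=1$, use the identity map.

For $g\ge2$, use the construction of Bose and Chowla [3]. Identify messages with elements of $\mathbb F_{2^\ell}$, and take an irreducible polynomial $q(z)$ of degree $g$. Let $\Gamma$ be the multiplicative group of $\mathbb F_{2^\ell}[z]/(q)$, and put $\phi(x)=z-x$. A monic polynomial of known degree at most $g$ is determined by its residue modulo $q$, so this encoding has the required property. We write $\Gamma$ additively.

Divide the users into $b=\lceil n/g\rceil$ blocks of size at most $g$. The public coins select a uniformly random user $v^*$ as the proxy. Each ordered pair $(u,v)$, including $u=v$, shares independent uniform elements $K_{uv},K'_{uv}\in\Gamma$. In the first round, user $u$ posts

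$$\phi(A_u)+\sum_{v\text{ in the block of }u}(K_{uv}-K_{vu})+K'_{uv^*}.$$

The proxy adds the posts of each block, removes the keys $K'$, and decodes the multiset of that block. In the second round, it posts all $n$ messages in sorted order.

#### Analysis of the protocol

**Proposition 15** *This protocol is error-free, has overhead at most $g+1$, and satisfies*

$$\lambda\le\frac tn\log\min\{h,b\}.$$

*With $g=\lfloor\beta\rfloor-1$, it gives the upper bound of Theorem 5.*

**PROOF.** Each user posts $g\ell$ bits. With probability $1/n$, it is the proxy and posts a further $n\ell$ bits. This gives the overhead.

Suppose that the proxy is honest. The keys $K'$ make the first-round posts of the honest users uniform and independent, given the coalition's keys and all the messages. The sorted list is a function of $R_G$. So the observation is independent of $A$ given $R_G$.

Suppose instead that the proxy is corrupted. Given the coalition's keys, the honest posts in each block are uniform subject to their sum, and this sum depends only on the multiset of honest messages in the block. Given $R_G$, these multisets have at most $\min\{h,b\}^h$ joint values, since each honest message lies in one of at most $\min\{h,b\}$ blocks. The conditional mutual information is therefore at most $h\log\min\{h,b\}$.

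The proxy is chosen independently of $A$, and it is corrupted with probability $t/n$. This proves the bound on $\lambda$. For $2\le\beta\le n$ and $g=\lfloor\beta\rfloor-1$, we have $g\ge\beta/3$, and hence $b\le4n/\beta$. The upper bound of Theorem 5 follows. □

This protocol uses only the public board. So the optimal trade-off is the same, up to the additive constant, whether the attacker observes all the traffic or only its own and the board.

With a single block, we can omit the proxy and the keys $K'$. The sum of the posts then determines the multiset of all messages, and the argument above gives $C_G=0$ with overhead at most $n$.

### 7.2 Crowds

#### Description of the protocol

In the first round, each user sends its message to a uniformly random user, possibly itself. In each later round, the holder of a message forwards it to a uniformly random user with a fixed probability $p_f$, and otherwise posts it. In the last round, all remaining messages are posted. Each user processes the messages that it holds in sorted order.

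#### Analysis of the protocol

**Proposition 16** *This protocol satisfies $\lambda\le\frac tn\log h$.*

**PROOF.** Let $Y$ be the set of honest users whose first recipient is corrupted. This set is independent of $A$, and $E|Y|=ht/n$.

Given $(R_G,Y,A_Y)$, the other honest messages form a known multiset. Each of them is placed at an independent, uniformly random honest user, and the later rounds depend only on which messages each user holds. So $O_G$ is independent of $A$ given $(R_G,Y,A_Y)$. For every distribution of $A$, it follows that

$$I(A;O_G|R_G)\le H(A_Y|R_G,Y)\le E|Y|\log h.\qquad\square$$

Compare this with (6). When $2\le h\le n/2$ and $\ell\ge6\log n$, an error-free protocol with overhead $\beta$ improves on Crowds by at most $\log(5+48\eta\beta)+6$ bits per honest user. At constant overhead, the exposure at the first hop is thus a cost that every protocol in the model must pay. With a corrupted fraction bounded below one half and long messages, Proposition 13 removes that cost entirely.

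The lower bounds use the independence of the keys and the attacker's unlimited computing power. They do not apply to protocols with a dealer of general correlated randomness, or to computationally secure mix networks. We have also not determined the trade-off for messages shorter than $6\log n$ bits, or for positive loss when $t$ lies just below $n/2$.
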